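\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{corollary}[theorem]{\bf Corollary}
\newtheorem{definition}[theorem]{\bf Definition}
\newenvironment{proof}{\noindent{\em Proof:}}{\quad \hfill$\Box$\vspace{2ex}}

\def\bR{\mathbb{R}}
\def\bN{\mathbb{N}}
\def\DD{\mathbb{D}}
\def\BB{\mathbb{B}}
\def\cA{\mathcal{A}}
\def\cD{\mathcal{D}}
\def\cF{\mathcal{F}}
\def\cN{\mathcal{N}}
\def\cO{\mathcal{O}}
\def\cS{\mathcal{S}}
\def\cT{\mathcal{T}}
\def\cU{\mathcal{U}}
\def\cV{\mathcal{V}}
\def\ba{\mathbf{a}}
\def\bb{\mathbf{b}}
\def\bx{\mathbf{x}}
\def\bW{\mathbf{W}}
\def\diag{\operatorname{diag}}
\def\GL{\mathrm{GL}}
\def\SO{\mathrm{SO}}

\begin{document}

\title{\bf Universality of Prompted Recurrent Neural Networks with Lipschitz Continuous Activation Functions and Frozen Weights}
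\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider recurrent neural networks, and more generally deep neural networks with convergent weight matrices, whose weights are given and cannot be changed. Only the sequence of bias vectors, which plays the role of a prompt, may be chosen. We determine which weights allow such a network to approximate every continuous function up to a fixed amplitude. For activation functions such as tanh, logistic, softplus, ELU and SELU, and for a recurrent matrix $\bW$ without vanishing minors, we give a necessary and sufficient condition for universality with $s$ inputs and one output, under all input and output matrices of full rank. It requires that none of the first $s$ compound matrices of $\bW$ preserve an orthant up to sign, and that a joint spectral radius coupling $\bW$ with the slopes of the activation function exceed one. The first requirement can be met at the smallest possible width $s+1$. For a normal matrix the second reads $L\|\bW\|_2>1$, where $L$ is the Lipschitz constant. For several outputs we identify the threshold in terms of a higher compound matrix.
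\end{abstract}

\section{Introduction}

Much of the recent progress in deep learning rests on reusing one trained network for many tasks. Its weight matrices are frozen, and a task is specified by a prompt or by new bias vectors \cite{BitFit}. For a recurrent neural network these two devices coincide, since each token of a prompt enters the recursion as a bias. It is therefore of basic interest to know which functions a given network can be steered to approximate in this way.

Petrov, Lamb, Paren, Torr and Bibi \cite{Petrov} raised the question of whether a pretrained recurrent model can be prompted to approximate any function. They proved that models with this property exist, by compiling a program into specially designed weights. Williams et al.\ \cite{Williams} proved that random networks with one hidden layer and learned biases are universal when the width grows with the accuracy. They also observed numerically that bias learning in a recurrent network fails when the gain of its matrix is too small. Giannou, Rajput and Papailiopoulos \cite{Giannou} treated frozen random ReLU networks in which each neuron has a trainable scale as well as a bias. Control theory has dealt with steering one state of a recurrent network \cite{Sontag}, and with residual networks in which weights or multiplicative controls may be chosen \cite{Cuchiero, Abella}. These results do not decide whether a given weight matrix, of a given size, can be prompted to universality. To our knowledge this problem has remained open.

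Our threshold sharpens a condition from the convergence theory of Xu and Zhang \cite{XuZhang}. They showed that a deep network with convergent weights $\bW_n$ and convergent biases converges uniformly if $\lim_n L\|\bW_n\|<1$, where $L$ is the Lipschitz constant of the activation function. Their idea is to place layers of different widths in one space by zero-padding, and to compare two deep compositions layer by layer, so that each discrepancy is weighted by a geometrically small factor. Under their condition the network forgets its input, whatever the biases are. We use the same comparison, applied in the expanding regime after a rescaling, to prove the uniform convergence of a network that \emph{amplifies} its input. This amplifier leads to universality as soon as a sharpened form of their quantity exceeds one.

The main result, Theorem \ref{Classification}, solves the problem for scalar outputs and almost every recurrent matrix $\bW$. There are exactly two obstructions. One is a sign pattern of the minors of $\bW$ of some order $k\le s$, where $s$ is the number of inputs. For $k=1$ it makes the network monotone, and for $k$ equal to the width it gives the known lower bound $s+1$ on the width \cite{Johnson}. The other is the inequality $\rho_1\le1$ for a joint spectral radius $\rho_1$, which equals $L\|\bW\|_2$ for normal matrices. In particular, a frozen network can be universal at the least width that suffices for a fully trained one. Theorems \ref{Universal} and \ref{NotUniversal} give the threshold for several outputs and for convergent weights.

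The chief difficulty is that a bias cannot mix neurons or produce a large weight. It does, however, select the slope with which a neuron responds to a small signal. We therefore carry out the whole computation at a vanishing amplitude, and restore the amplitude at the end. Several devices are borrowed. Operating a neuron on a small signal appears in \cite{Kidger}, switching it off by its bias in \cite{Williams}, and diagonal scaling between frozen matrices in \cite{Giannou}. Our semigroup argument is modeled on the theory of San Martin and Tonelli \cite{SanMartin, SanMartinTonelli}, and our use of shears on that of Anders\'en and Lempert \cite{AL}. For constant weights, the limit of the amplifier is a Poincar\'e function \cite{Poincare}.

These results concern expressiveness in exact arithmetic. The biases range over the whole space, and we do not bound the length or the size of the prompt. Our hypothesis on the activation function excludes ReLU and GELU.

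The paper has seven sections. Section 2 fixes the setting. In section 3 we develop a framework for realizing linear maps by biases, and in section 4 we use it to approximate continuous functions at small amplitudes. Section 5 establishes the uniform convergence of amplifying networks. We derive the threshold for convergent weights in section 6, and the characterization for recurrent networks in section 7.

\section{Deep Neural Networks with Frozen Weights}

In this section, we describe the networks and the two quantities that govern their universality.

Let $s,t,l\in\bN$ with $s,t\le l$, and let $\bN_n:=\{1,\dots,n\}$. Vectors carry the Euclidean norm and matrices the spectral norm. The set $\DD\subset\bR^s$ is compact with nonempty interior. We call a square matrix \emph{generic} if none of its minors is zero. Throughout the paper, we are given $\bW_1\in\bR^{l\times s}$ of rank $s$, $\bW_o\in\bR^{t\times l}$ of rank $t$, and generic matrices $\bW_n\in\bR^{l\times l}$, $n\ge2$, which converge to a generic matrix $\bW$. For bias vectors $\bb_n\in\bR^l$, we define
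\begin{equation}\label{DNN}
\cN_0(\bx):=\bx,\qquad \cN_n(\bx):=\sigma(\bW_n\cN_{n-1}(\bx)+\bb_n),\quad n\in\bN,
\end{equation}
where $\sigma$ acts componentwise. The network is \emph{recurrent} if $\bW_n=\bW$ for all $n\ge2$. In this case \eqref{DNN} is the recursion $h_n=\sigma(\bW h_{n-1}+Uv_n)$ with $h_0=0$ and $U$ of rank $l$, driven by a prompt $v_1,v_2,\dots$ whose first token has a linear image of $\bx$ added to it.

\begin{definition}
Let $\cF$ be the closure in $C(\DD,\bR^t)$ of the set of functions $\bW_o\cN_n+\bb_o$, where the depth $n$ and the biases $\bb_1,\dots,\bb_n,\bb_o$ are arbitrary. The network is universal if there exists $r_0>0$ such that $\cF$ contains every continuous $f$ with $\sup_\DD\|f\|\le r_0$.
\end{definition}

A restriction on the amplitude is unavoidable when $\sigma$ is bounded. Multiplying $\bW_o$ by a positive constant multiplies $r_0$ by the same constant.

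We make two standing assumptions on the activation function.
\begin{itemize}
\item[(A1)] $\sigma$ is Lipschitz continuous, with least Lipschitz constant $L$, and is $C^2$ outside a finite set.
\item[(A2)] On some half-line $(-\infty,a_0+1]$, $\sigma$ is $C^2$ with $\sigma''>0$. As $a\to-\infty$, $\sigma'(a)\to0$ and $\kappa(a):=\sigma''(a)/\sigma'(a)$ has a finite limit $\kappa_*$.
\end{itemize}
They hold for tanh, the logistic function, arctan, softsign, softplus, ELU and SELU. With $d:=\sigma'(a_0)$, the function $\sigma'$ is a homeomorphism from $(-\infty,a_0]$ onto $(0,d]$.

For index sets $I,J$ of size $k$, we denote by $A_{IJ}$ the corresponding minor of a matrix $A$. These minors form the compound matrix $A^{(k)}$, and $(AB)^{(k)}=A^{(k)}B^{(k)}$ by the Cauchy--Binet formula.

\begin{definition}
Let $k\in\bN_l$. The matrix $\bW$ is balanced at order $k$ if there are signs $\epsilon_I\in\{-1,1\}$ such that all the numbers $\epsilon_I\epsilon_J\bW_{IJ}$, $|I|=|J|=k$, have the same sign. Otherwise it is frustrated at order $k$.
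\end{definition}

Balance means that $\bW^{(k)}$ or $-\bW^{(k)}$ preserves an orthant. It is a variant of the $k$-positivity studied in \cite{Alseidi}. Note that $\bW$ is always balanced at order $l$.

Let $L_-\le0<L_+$ be the infimum and the supremum of $\sigma'$, so that $L=\max\{-L_-,L_+\}$. By $\cD$ we denote the set of $l\times l$ diagonal matrices with diagonal entries in $[L_-,L_+]$. We set
\begin{equation}\label{JSR}
\Gamma_k:=\max_{D_1,\dots,D_k\in\cD}\|(D_k\bW\cdots D_1\bW)^{(t)}\|,\qquad
\rho_t:=\lim_{k\to\infty}\Gamma_k^{1/k}=\inf_k\Gamma_k^{1/k}.
\end{equation}
The limit exists by submultiplicativity, and is a joint spectral radius in the sense of \cite{RotaStrang}. Let $\mu_i$ and $\varsigma_i$ be the eigenvalues and singular values of $\bW$, in order of decreasing modulus. Since $\cD$ contains $LI$ or $-LI$, and $\|D^{(t)}\|\le L^t$ on $\cD$, we have
\begin{equation}\label{JSRbounds}
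L^t|\mu_1\cdots\mu_t|\le\rho_t\le L^t\varsigma_1\cdots\varsigma_t.
\end{equation}

It is convenient to replace biases by operating points. An \emph{operating point} is either a real number $a$ near which $\sigma$ is $C^2$, or $-\infty$. We put
$$
\sigma_a(u):=\sigma(a+u)-\sigma(a),\qquad \sigma_{-\infty}:=0,
$$
and call $\sigma_a'(0)$ the \emph{slope}. A neuron with operating point $-\infty$ is \emph{silenced}. Given vectors $\ba_n$ of $l$ operating points, we define
\begin{equation}\label{Centered}
Y_0(\bx):=\bx,\qquad Y_n(\bx):=\sigma_{\ba_n}(\bW_nY_{n-1}(\bx)).
\end{equation}
If all operating points are finite, the biases $\bb_1:=\ba_1$ and $\bb_n:=\ba_n-\bW_n\sigma(\ba_{n-1})$ give $\cN_n=Y_n+\sigma(\ba_n)$. Moreover, $\sigma_a\to0$ locally uniformly as $a\to-\infty$. Hence
\begin{equation}\label{InClosure}
\bW_oY_n\in\cF\quad\mbox{for every choice of operating points.}
\end{equation}
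From $\sigma'(a+u)=\sigma'(a)\exp\int_a^{a+u}\kappa$ we obtain
\begin{equation}\label{SmallSignal}
\sigma_a(u)=\sigma'(a)\,u\,(1+O(|u|)),\quad\mbox{uniformly in } a\le a_0,\ |u|\le1,
\end{equation}
and
\begin{equation}\label{Psi}
\frac{\sigma_a(u)}{\sigma'(a)}\to\psi(u):=\int_0^ue^{\kappa_*v}dv\quad\mbox{locally uniformly as } a\to-\infty.
\end{equation}

Silencing creates networks of variable widths inside \eqref{Centered}. For $p\le l$, let $E_p:\bR^p\to\bR^l$ be the zero-padding. A \emph{$p$-block} on the layers $n+1,\dots,n+m$ is a choice of their operating points in which the neurons $p+1,\dots,l$ of the last layer are silenced. We identify it with the map $G:\bR^p\to\bR^p$ for which $Y_n=E_py$ implies $Y_{n+m}=E_pG(y)$. This map fixes $0$ and is $C^2$ near $0$, with
\begin{equation}\label{BlockDerivative}
G'(0)=E_p^\top D_{n+m}\bW_{n+m}\cdots D_{n+1}\bW_{n+1}E_p,
\end{equation}
where $D_i$ is the diagonal matrix of the slopes in layer $i$. Consecutive $p$-blocks compose. We use the same notion for any finite list of weight matrices.

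\section{Linear Steering Framework}

This section shows that blocks realize all linear maps of positive determinant, up to a positive factor. We fix $2\le q\le l$ and assume that $\bW$ is frustrated at the orders $1,\dots,q-1$.

Let $\cA$ be the group of $l\times l$ diagonal matrices with positive diagonal, and define
$$
\Pi_m:\cA^m\to\bR^{l\times l},\qquad \Pi_m(D_1,\dots,D_m):=D_m\bW\cdots D_1\bW.
$$
Let $\cS_m$ be the range of $\Pi_m$ and $\cS:=\bigcup_m\cS_m$. By $\cO\subseteq\cS$ we denote the set of values that the maps $\Pi_m$ take at points where their differential is surjective. The set $\cO$ is open, and it contains $\cS\cO$, $\cO\cS$ and $\cA\cO$. In particular, it is a semigroup that is invariant under positive scalars.

\begin{lemma}\label{Hyperbolic}
The set $\cO$ contains a matrix $H=T\Lambda T^{-1}$, where $T$ and $T^{-1}$ are generic and $\Lambda$ is a real diagonal matrix whose diagonal entries strictly decrease in modulus.
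\end{lemma}
\begin{proof}
We first prove that $\cO$ is not empty. For a finite word $w$ of matrices in $\cA$, let $g_w$ be its product under $\Pi_m$. Let $V(w)$ be the range of the differential at $w$, multiplied on the right by $g_w^{-1}$. If $ww'$ is the concatenation with product $g_wg_{w'}$, then
$$
V(ww')=V(w)+g_wV(w')g_w^{-1}.
$$
Choose $w$ with $\dim V(w)$ maximal. Then $g_wV(w')g_w^{-1}\subseteq V(w)$ for every $w'$, so it suffices to show that the spaces $V(w')$ span $\bR^{l\times l}$. Words of length one contribute the diagonal matrices. Words of length two contribute $D\bW e_1e_1^\top\bW^{-1}D^{-1}$ for every $D=\diag(d_i)\in\cA$. Its $(i,j)$ entry is $c_{ij}d_i/d_j$, with $c_{ij}\ne0$ because $\bW$ is generic. The functions $d_i/d_j$, $i\ne j$, are linearly independent, and the assertion follows.

As $\cO$ is open, it contains a matrix $g$ whose leading principal minors $\Delta_1,\dots,\Delta_l$ are nonzero. Put $\Delta_0:=1$. Following \cite{FisherFuller}, let $D:=\diag(1,\tau,\dots,\tau^{l-1})$. The $k$-th elementary symmetric function of the eigenvalues of $Dg$ is $\tau^{k(k-1)/2}(\Delta_k+O(\tau))$. Substitute $\tau^{k-1}z$ in the characteristic polynomial and divide by the lowest power of $\tau$. As $\tau\to0^+$, the result tends to $\pm z^{l-k}(\Delta_{k-1}z-\Delta_k)$. Hence $Dg\in\cO$ has the real eigenvalues $\tau^{k-1}(\Delta_k/\Delta_{k-1}+o(1))$, $k\in\bN_l$, whose moduli are distinct for small $\tau$. A small perturbation of the eigenvectors makes $T$ and $T^{-1}$ generic.
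\end{proof}

Frustration enters through the next lemma. Recall that a monomial matrix is the product of a permutation matrix and an invertible diagonal matrix.

\begin{lemma}\label{Transposition}
For each $k\in\bN_{q-1}$, the semigroup $T^{-1}\cO T$ contains a monomial matrix whose permutation is the transposition $(k,k+1)$.
\end{lemma}
\begin{proof}
Let $K:=\bN_k$ and $\Delta(g):=(T^{-1}gT)_{KK}$. For $|I|=k$, the coordinate projection $P_I$ lies in the closure of $\cA$, and
$$
\Delta(P_{I_3}\bW P_{I_2}\bW P_{I_1}\bW P_{I_0}\bW)
=(T^{-1})_{KI_3}\bW_{I_3I_2}\bW_{I_2I_1}\bW_{I_1I_0}(\bW T)_{I_0K}.
$$
Fix $I_0$ and $I_3$ so that the two outer factors are nonzero. Suppose that the sign of this expression did not depend on $I_1$ and $I_2$. Then, with $\delta_J:=\operatorname{sgn}\bW_{JI_0}$, the sign of $\bW_{IJ}\delta_J$ would be a function $\epsilon_I$ of $I$ alone. Thus $\operatorname{sgn}\bW_{IJ}=\epsilon_I\delta_J$, and taking $J=I_0$ gives $\delta_I=\epsilon_I\delta_{I_0}$. This makes $\bW$ balanced at order $k$, contrary to our assumption.

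Consequently, $\Delta$ takes both signs on the connected set $\cS_4$ and vanishes at some $g\in\cS_4$. The matrix $X:=T^{-1}HgT=\Lambda T^{-1}gT$ belongs to $T^{-1}\cO T$ and satisfies $X_{KK}=0$.

The set $\{X:X_{KK}=0\}$ is a polynomial image of a Euclidean space, since a singular $k\times k$ block factors through $\bR^{k-1}$. It contains the permutation matrix of $(k,k+1)$, whose other leading principal minors are nonzero. After a small perturbation within this set, we may therefore assume that the other leading principal minors of $X$ are nonzero.

The Bruhat decomposition gives $X=N_-PN_+$, with $N_-$ unit lower triangular, $N_+$ unit upper triangular and $P$ monomial. The matrices $X$ and $P$ have the same leading principal minors. Thus the permutation of $P$ preserves $\bN_j$ exactly when $j\ne k$, and so it is $(k,k+1)$. Finally,
$$
\Lambda^{n+1}P\Lambda^{n+1}=\big[\Lambda\,\Lambda^nN_-^{-1}\Lambda^{-n}\big]\,\Lambda^nX\Lambda^n\,\big[\Lambda^{-n}N_+^{-1}\Lambda^n\,\Lambda\big].
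$$
Both brackets tend to $\Lambda$ as $n\to\infty$. For large $n$, all factors on the right-hand side lie in the open semigroup $T^{-1}\cO T$, and so does their product.
\end{proof}

We next transfer this information from the eigenvectors of $H$ to the first $q$ neurons.

\begin{lemma}\label{Reflection}
There exists $X\in\cO$ such that $E_q^\top XE_q=\diag(\pm1,1,\dots,1)$ for one of the two signs.
\end{lemma}
\begin{proof}
The product of the $q-1$ matrices in Lemma \ref{Transposition} is monomial and permutes $\bN_q$ cyclically. Its $2q$-th power acts on the first $q$ coordinates as a positive scalar. Hence $\cO$ contains a matrix that acts as the identity on the range $V$ of $TE_q$. The restrictions to $V$ of those matrices in $\cO$ that preserve $V$ thus form a semigroup containing a neighborhood of the identity. By connectedness, this semigroup contains the group $\GL^+(V)$ of all maps of positive determinant.

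Let $V_0$ be the range of $E_q$. Since $T^{-1}$ is generic, the subspaces $H^nV_0$ converge to $V$. Hence there are matrices $C_n\to I$ with $C_nH^nV_0=V$. For large $n$ we have $HC_n\in\cO$, and $X_0:=HC_nH^n\in\cO$ maps $V_0$ onto $V$. Since $T$ is generic, $E_q^\top$ maps $V$ onto $\bR^q$. As $X_1$ runs through the matrices in $\cO$ that preserve $V$, the matrices $E_q^\top X_1X_0E_q$ therefore cover a connected component of $\GL_q$.
\end{proof}

We are now ready to prove the steering theorem.

\begin{theorem}\label{Steering}
There exist open neighborhoods $\cU$ of $\bW$ and $\cV\subset\GL_q$ of the identity, integers $m_1,M$ and constants $c_1,c_0>0$ with the following properties.

(i) On any $m_1$ consecutive layers with weights in $\cU$, and for each $B\in\cV$, there is a $q$-block with $G'(0)=c_1B$. Its silenced neurons are always the same, and its other operating points depend continuously on $B$ and the weights.

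(ii) On any $M$ consecutive layers with weights in $\cU$, and for each $B\in\GL_q^+$, there is a $q$-block with $G'(0)=c_0B/\|B\|$.
\end{theorem}
\begin{proof}
Write the matrix of Lemma \ref{Reflection} as $X=\Pi_m(w)$, with surjective differential at $w$, and let $m_1:=2m$. The map
$$
(w',w'')\mapsto E_q^\top\Pi_m(w'')E_q\,E_q^\top\Pi_m(w')E_q
$$
equals the identity matrix at $(w,w)$ and has surjective differential there. Regard its $m_1$ factors $\bW$ as independent parameters. By the implicit function theorem, it takes any value $B$ near the identity, for any parameters near $\bW$, at diagonal matrices that are bounded and depend continuously on these data. Multiply all the diagonal matrices by one small constant, so that their entries lie in $(0,d]$. They are then the slopes of unique operating points in $(-\infty,a_0]$. Silencing the neurons $q+1,\dots,l$ in layers $m$ and $2m$ and using \eqref{BlockDerivative}, we obtain (i).

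The open sets $\cV^\nu$ of products of $\nu$ matrices from $\cV$ increase with $\nu$ and cover $\GL_q^+$. One of them contains the compact group $\SO(q)$. Thus $\nu$ blocks of type (i) realize $c_1^\nu O$ for any $O\in\SO(q)$. For $B\in\GL_q^+$, take a singular value decomposition $B=O_1\Sigma O_2$ with $O_1,O_2\in\SO(q)$. We realize $c_1^\nu O_2$, multiply the slopes in its last layer by the diagonal entries of $\Sigma/\|B\|$, and then realize $c_1^\nu O_1$. This proves (ii), with $M:=2\nu m_1$ and $c_0:=c_1^{2\nu}$.
\end{proof}

\section{Approximation at Small Amplitudes}

In this section, we show that the network computes any continuous function, provided that the result may be scaled down. In this section and the next, we let $q:=s+t\le l$ and assume that $\bW$ is frustrated at the orders $1,\dots,q-1$. A translation of $\DD$ can be absorbed in $\bb_1$, so we also assume that $0\in\DD$. We write $\hat\bW_n:=E_q^\top\bW_nE_q$ for $n\ge2$. These matrices are generic.

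\begin{definition}
A map $Z\in C(\DD,\bR^q)$ is attained at depth $n$ if there is a sequence of choices of $\ba_1,\dots,\ba_n$ along which
$$
Y_n=\eta E_q(Z+o(1)),\qquad \eta\to0^+,
$$
with $o(1)$ uniform on $\DD$. It is attainable if $BZ$ is attained at some depth for some $B\in\GL_q$.
\end{definition}

The first two layers provide an attainable copy of the input.

\begin{lemma}\label{Start}
There is an injective $\varphi\in C(\DD,\bR^s)$ with $\varphi(0)=0$ such that $(\varphi,0)$ is attainable.
\end{lemma}
\begin{proof}
Let $J$ index $s$ independent rows of $\bW_1$, and let $A_1$ be the matrix of these rows. Let $A_2$ be the invertible submatrix of $\bW_2$ with rows $\bN_s$ and columns $J$. Give the operating point $a$ to the neurons of layer $1$ in $J$, and $a_0$ to the first $s$ neurons of layer $2$. Silence all others. By \eqref{Psi} and \eqref{SmallSignal}, letting $a\to-\infty$ attains $(\varphi,0)$ with $\varphi(\bx):=A_2\psi(A_1\bx)$ and $\eta=d\sigma'(a)$. The map $\varphi$ is injective because $\psi$ is strictly increasing.
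\end{proof}

Theorem \ref{Steering} allows us to put an attainable map into any position, apart from orientation.

\begin{lemma}\label{Position}
If $Z$ is attainable, then for every sufficiently large $n$ there is a connected component of $\GL_q$ such that $BZ$ is attained at depth $n$ for all $B$ in this component.
\end{lemma}
\begin{proof}
If a map $Z_0$ is attained at some depth and a $q$-block with $G'(0)=cB$, $c>0$, follows, then $BZ_0$ is attained at the end of the block. Layer $i$ alone carries a $q$-block with the invertible derivative $d\hat\bW_i$. We use such blocks up to depth $n-M$, and Theorem \ref{Steering}(ii) on the last $M$ layers.
\end{proof}

We now extract a nonlinear operation. A \emph{shear of degree $k$} is a map $z\mapsto z+(\xi^\top z)^kv$ of $\bR^q$ with $\xi^\top v=0$. The idea is to give one coordinate the size $\theta$ and the others the size $\theta^2$, so that the square of the first is felt by the others.

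\begin{lemma}\label{Shear}
If $Z$ is attainable and $S$ is a shear of degree two, then $S\circ Z$ is attainable.
\end{lemma}
\begin{proof}
Let $S(z)=z+(\xi^\top z)^2v$, where we may assume $\xi,v\ne0$. Take $n$ so large that Lemma \ref{Position} applies at depth $n-1$ and all later weights lie in $\cU$. Put $n':=n+M+3$. The invertible matrix $\hat\bW_{n+1}$ has a column $p$ whose entries are not all equal. As the argument is symmetric in the first $q$ neurons, we suppose that $p$ is the first column.

By Theorem \ref{Steering}(ii), there is a $q$-block $G$ on the layers $n+3,\dots,n'-1$ such that $\hat\bW_{n'}G'(0)\hat\bW_{n+2}\hat\bW_{n+1}$ is diagonal and invertible. For scalars $a,a'\le a_0$, Taylor's formula gives
\begin{equation}\label{Taylor}
\hat\bW_{n'}G\big(\sigma_{a'}(\hat\bW_{n+2}\,\sigma_a(\hat\bW_{n+1}z))\big)=A\big(z+Q(z)+o(\|z\|^2)\big),
\end{equation}
with $A$ diagonal and invertible and $Q$ homogeneous quadratic. The three nonlinear maps contribute in turn to
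$$
Q(e_1)=\kappa(a)u_1+\sigma'(a)\kappa(a')u_2+\sigma'(a)\sigma'(a')u_3.
$$
Here $u_1:=\frac12\hat\bW_{n+1}^{-1}[p_1^2,\dots,p_q^2]^\top$, and $u_2,u_3$ do not depend on $a,a'$. The entries of $p$ are nonzero and not all equal, so $u_1\notin\bR e_1$.

We claim that $Q(e_1)\notin\bR e_1$ for some $a,a'$. Otherwise, a coordinate $i\ne1$ in which $u_1$ is nonzero would yield constants $\alpha,\beta$ with
$$
\kappa(a)/\sigma'(a)=\alpha\kappa(a')+\beta\sigma'(a'),\quad\mbox{for all } a,a'\le a_0.
$$
Both sides would equal a constant $c$, which is positive by (A2). But then $\kappa(a')=c\sigma'(a')$, and the right-hand side tends to $0$ as $a'\to-\infty$. This proves the claim.

Fix such $a,a'$. Let $v_0\ne0$ be $Q(e_1)$ with its first coordinate replaced by zero, and let $S_0(z):=z+z_1^2v_0$. Since $\xi^\top v=0=e_1^\top v_0$, there is $B\in\GL_q$ with $e_1^\top B=\xi^\top$ and $Bv=v_0$. It satisfies $S_0\circ B=B\circ S$, and so does $\diag(-1,1,\dots,1)B$. By Lemma \ref{Position}, we may choose $B$ among these two so that $\hat\bW_n^{-1}U$, with $U:=BZ$, is attained at depth $n-1$.

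Let $\eta$ be the corresponding scale and $\theta:=d\eta$. In layer $n$, give neuron $1$ the slope $d$ and the neurons $2,\dots,q$ the slope $d\theta$, and silence the rest. By \eqref{SmallSignal}, the outputs of these $q$ neurons are
$$
z_1=\theta(U_1+o(1)),\qquad z_i=\theta^2(U_i+o(1)),\quad 2\le i\le q.
$$
We run the following layers as in \eqref{Taylor}, with the neurons beyond the $q$-th silenced in layers $n+1$ and $n+2$. The first $q$ neurons of layer $n'$ then receive
$$
A_{11}\theta(U_1+o(1)),\qquad A_{ii}\theta^2\big(U_i+U_1^2(v_0)_i+o(1)\big),\quad 2\le i\le q.
$$
In layer $n'$, give neuron $1$ the slope $d\theta$ and the neurons $2,\dots,q$ the slope $d$, and silence the rest. Again by \eqref{SmallSignal},
$$
Y_{n'}=d\theta^2E_q\big(AS_0(U)+o(1)\big).
$$
As $AS_0(U)=AB(S\circ Z)$, the map $S\circ Z$ is attainable.
\end{proof}

Let $\cT$ be the group generated by $\GL_q$ and the shears of degree two. By Lemma \ref{Shear}, it preserves attainability. Its closure $\overline\cT$ under locally uniform convergence is closed under composition.

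\begin{lemma}\label{AllShears}
The set $\overline\cT$ contains the shears of every degree $k\ge1$.
\end{lemma}
\begin{proof}
This is clear for $k\le2$. Assume that it holds for some $k\ge2$. After a linear change of coordinates, a shear of degree $k+1$ involves only two coordinates $(x,y)$ and has the form $(x,y+cx^{k+1})$. The vector field
$$
X(x,y):=(x^2,-2xy)=\tfrac12(x+y)^2(1,-1)+\tfrac12(x-y)^2(1,1)-y^2(1,0)
$$
is a sum of three generators of shears of degree two. Composing these shears gives maps $P_\tau\in\cT$, polynomial in $\tau,x,y$, with $P_\tau=\mathrm{id}+\tau X+O(\tau^2)$.

Let $\tilde X(x,y):=(0,-cx^k/(k+2))$ and $R_\tau:=\mathrm{id}+\tau\tilde X$. By the induction hypothesis, $R_\tau$ and its inverse $R_{-\tau}$ lie in $\overline\cT$. Uniformly on compact sets,
$$
P_\tau^{-1}\circ R_\tau^{-1}\circ P_\tau\circ R_\tau
=\mathrm{id}+\tau^2(X'\tilde X-\tilde X'X)+O(\tau^3)
=\mathrm{id}+\tau^2(0,cx^{k+1})+O(\tau^3).
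$$
Take $\tau=n^{-1/2}$. By the convergence of Euler's method, the $n$-th iterate of this map tends locally uniformly to the time-one flow of $(0,cx^{k+1})$, which is the required shear.
\end{proof}

Combining these lemmas, we obtain the result of this section.

\begin{theorem}\label{SmallAmplitude}
For every $h\in C(\DD,\bR^t)$ with $h(0)=0$ and every $\epsilon>0$, there is an attainable map $Z$ such that $\sup_\DD\|(Z_1,\dots,Z_t)-h\|<\epsilon$.
\end{theorem}
\begin{proof}
Let $\varphi$ be as in Lemma \ref{Start}. By the Stone--Weierstrass theorem, there is a polynomial map $P:\bR^s\to\bR^t$ with $P(0)=0$ and $\sup_\DD\|P\circ\varphi-h\|<\epsilon/2$. Since powers of linear forms span the homogeneous polynomials, the map $(x,y)\mapsto(x,y+P(x))$ of $\bR^s\times\bR^t$ is a composition of shears. By Lemma \ref{AllShears}, the map $(x,y)\mapsto(y+P(x),x)$ belongs to $\overline\cT$. We approximate it within $\epsilon/2$ on $\varphi(\DD)\times\{0\}$ by an element of $\cT$, and apply this element to $(\varphi,0)$.
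\end{proof}

\section{Uniform Convergence of Amplifying Networks}

The scale $\eta$ in Theorem \ref{SmallAmplitude} tends to zero with the error. In this section, we construct deep networks that bring an arbitrarily small signal back to a fixed size, and prove that their distortion converges uniformly.

We first show that the growth in \eqref{JSR} is already achieved between the first $t$ neurons. Let
$$
\gamma_k:=\max_{D_1,\dots,D_k\in\cD}|\det(E_t^\top D_k\bW\cdots D_1\bW E_t)|.
$$
The next lemma uses only that $\bW$ is generic.

\begin{lemma}\label{Gain}
There exists $c>0$ such that
$$
c\rho_t^k\le c\Gamma_k\le\gamma_{k+2}\le\rho_t^{k+2},\quad\mbox{for all } k\in\bN.
$$
\end{lemma}
\begin{proof}
The first inequality follows from \eqref{JSR}. For the others, note that $\cD$ is closed under multiplication by coordinate projections.

Let $A$ be a product at which $\Gamma_k$ is attained. It has a minor of order $t$ with $|A_{JK}|\ge\Gamma_k/\binom lt$. Let $I:=\bN_t$, and let $\ell\in\{L_-,L_+\}$ have modulus $L$. The matrix $(\ell P_I\bW)(P_JA)(\ell P_K\bW)$ is an admissible product of length $k+2$, and its leading minor of order $t$ is $\ell^{2t}\bW_{IJ}A_{JK}\bW_{KI}$. As $\bW$ is generic, the second inequality follows.

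Inserting $P_I=E_tE_t^\top$ between products shows that $\gamma_k^n\le\gamma_{kn}\le\Gamma_{kn}$. Taking $n$-th roots and letting $n\to\infty$ yields $\gamma_k\le\rho_t^k$.
\end{proof}

Steering turns the expansion of volume into an equal expansion in all $t$ directions. We denote by $\BB_r$ the closed ball of radius $r$ about the origin of $\bR^t$.

\begin{lemma}\label{Blocks}
If $\rho_t>1$, then there exist $\lambda>1$, $\delta>0$, depths $n_0<n_1<\cdots$, and $t$-blocks $G_j$ on the layers $n_{j-1}+1,\dots,n_j$, such that $G_j'(0)=\lambda I$ for all $j\in\bN$ and $G_j$ converges in $C^2(\BB_\delta)$ to a map $G_\infty$.
\end{lemma}
\begin{proof}
We begin with layers whose weights all equal $\bW$. The determinant defining $\gamma_k$ is affine in each diagonal entry. Its modulus is therefore maximal at entries in $\{L_-,L_+\}$, and these are limits of slopes. By Lemma \ref{Gain}, $\gamma_k\to\infty$. Hence there is a $t$-block whose derivative $A$ satisfies
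$$
\lambda:=c_1\lambda_0>1,\qquad\mbox{where } \lambda_0:=c_0^{2t}|\det A|.
$$

Since $q>t$, every orthogonal $t\times t$ matrix $O$ is the leading block of a block diagonal matrix in $\SO(q)$. By Theorem \ref{Steering}(ii), with further neurons of the last layer silenced, $c_0O$ is the derivative of a $t$-block. Let $A=O_1\Sigma O_2$ be a singular value decomposition, and let $C$ be the matrix of a cyclic permutation of $\bN_t$. We obtain a $t$-block with derivative
$$
\big[(c_0CO_1^\top)A(c_0O_2^\top)\big]^t=c_0^{2t}(C\Sigma)^t=\lambda_0I.
$$
Let $m_0$ be its number of layers.

We return to the weights $\bW_n$ and put $n_j:=n_0+j(m_0+m_1)$, with $n_0$ large. On the first $m_0$ layers after depth $n_{j-1}$, we use the operating points just found. The resulting derivatives $A_j$ tend to $\lambda_0I$. On the remaining $m_1$ layers, we apply Theorem \ref{Steering}(i) with $B=\diag(\lambda_0A_j^{-1},I_{q-t})$, and silence the neurons $t+1,\dots,l$ of the last layer. This is possible for all $j$ if $n_0$ is large, and it gives $G_j'(0)=\lambda I$.

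As $j\to\infty$, the weights in $G_j$ converge, and its finite operating points converge to points near which $\sigma$ is $C^2$. Hence $G_j$ converges in $C^2$ on a small ball.
\end{proof}

For $0\le j<N$, we define the amplifying network
$$
\Phi_{j,N}(y):=G_N\circ\cdots\circ G_{j+1}(\lambda^{j-N}y).
$$
We prove its convergence by the layerwise comparison of \cite{XuZhang}, in which $1/\lambda$ now takes the place of $L\|\bW_n\|$.

\begin{theorem}\label{Amplifier}
If $\rho_t>1$, then there exist $r>0$ and $\Phi:\BB_r\to\bR^t$ such that, for every $j$, $\Phi_{j,N}$ converges uniformly on $\BB_r$ to $\Phi$ as $N\to\infty$. Moreover, $\Phi(0)=0$, and $\Phi-\mathrm{id}$ has Lipschitz constant at most $1/3$.
\end{theorem}
\begin{proof}
Let $K$ bound the second derivatives of all $G_n$, $n\in\bN\cup\{\infty\}$, on $\BB_\delta$. Let $\beta_n:=\sup_{\BB_\delta}\|G_n''-G_\infty''\|$, so that $\beta_n\to0$. With $H_{n,i}(y):=\lambda^{i-1}G_n(\lambda^{-i}y)$ for $i\in\bN$, we have
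$$
\Phi_{j,N}=H_{N,1}\circ H_{N-1,2}\circ\cdots\circ H_{j+1,N-j}.
$$
Choose $0<r\le\delta/3$ so that the numbers $\epsilon_i:=3rK\lambda^{-i}$ have sum at most $1/4$. On $\BB_{3r}$ we have $\|H_{n,i}'-I\|\le\epsilon_i$.

Call a composition of maps $H_{n,i}$ with distinct indices $i$ a \emph{chain}. Note that $\prod_i(1+\epsilon_i)\le e^{1/4}<4/3$. By induction, all intermediate values of a chain on $\BB_{2r}$ stay in $\BB_{3r}$, and its derivative is within $1/3$ of the identity. In particular, a chain has Lipschitz constant at most $4/3$ on $\BB_{2r}$ and maps $\BB_r$ into $\BB_{2r}$. Replacing one factor of a chain by another with the same index $i$, or by the identity, therefore changes the chain on $\BB_r$ by at most $4/3$ times the distance of the two factors on $\BB_{2r}$.

For $y\in\BB_{2r}$, Taylor's formula gives
$$
\|H_{\infty,i}(y)-y\|\le2r^2K\lambda^{-i},\qquad
\|H_{n,i}(y)-H_{\infty,i}(y)\|\le2r^2\beta_n\lambda^{-i}.
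$$
By the first bound, the chains $H_{\infty,1}\circ\cdots\circ H_{\infty,m}$ form a Cauchy sequence in $C(\BB_r,\bR^t)$. Their limit $\Phi$ fixes $0$, and $\Phi-\mathrm{id}$ has Lipschitz constant at most $1/3$. Exchanging the factors one at a time, we find that
\begin{equation}\label{Comparison}
\sup_{\BB_r}\|\Phi_{j,N}-\Phi\|\le3r^2\sum_{i=1}^{N-j}\lambda^{-i}\beta_{N+1-i}+3r^2K\sum_{i>N-j}\lambda^{-i}.
\end{equation}
Lemma 3.3 of \cite{XuZhang} states that $\sum_{i=0}^{N-1}(\prod_{k=0}^{i-1}\alpha_{N-k})\beta_{N-i}\to0$ for non-negative sequences with $\lim\alpha_n<1$ and $\lim\beta_n=0$. With $\alpha_n=1/\lambda$, it shows that the first sum in \eqref{Comparison} tends to zero. The second sum does so as well.
\end{proof}

The limit $\Phi$ does not depend on the depth at which amplification begins. We may thus compensate for it before we know how many layers the computation will occupy.

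\section{Universality of Deep Neural Networks with Convergent Weights}

In this section, we prove that $\rho_t=1$ is the threshold for universality. We start with sufficiency.

\begin{theorem}\label{Universal}
If $s+t\le l$, $\bW$ is frustrated at the orders $1,\dots,s+t-1$, and $\rho_t>1$, then the network is universal.
\end{theorem}
\begin{proof}
Relabeling the neurons in the same way in all layers preserves the hypotheses. We may thus assume that $\bW_oE_t$ is invertible, and as before that $0\in\DD$.

Let $r$ and $\Phi$ be as in Theorem \ref{Amplifier}. For $y\in\BB_{r/6}$, the map $z\mapsto y+z-\Phi(z)$ is a contraction of $\BB_{r/4}$. Its fixed point defines a Lipschitz continuous right inverse $\Phi^{-1}:\BB_{r/6}\to\BB_{r/4}$ with $\Phi^{-1}(0)=0$. Let $f$ be continuous with
$$
\sup_\DD\|f\|\le r_0:=\frac{r}{12\|(\bW_oE_t)^{-1}\|},
$$
and put $g:=(\bW_oE_t)^{-1}(f-f(0))$ and $h:=\Phi^{-1}\circ g$. For $0<\epsilon<r/12$, let $Z$ be given by Theorem \ref{SmallAmplitude}.

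Fix $j$ so large that Lemma \ref{Position} applies to $Z$ at depth $n_j-1$. For one of the matrices $B=\diag(1,\dots,1,\pm1)$, the map $\hat\bW_{n_j}^{-1}BZ$ is attained at that depth. In layer $n_j$, give the first $t$ neurons an operating point $a\le a_0$ and silence the others. By \eqref{SmallSignal}, we can fix one term of the attaining sequence, with scale $\eta$, such that for \emph{all} $a\le a_0$,
$$
Y_{n_j}=\sigma'(a)\eta\,E_ty_a,\qquad\mbox{with } \sup_\DD\|y_a-h\|<2\epsilon.
$$
In particular, $y_a$ takes its values in $\BB_r$.

For each large $N$, there is $a\le a_0$ with $\sigma'(a)\eta=\lambda^{j-N}$. Appending the blocks $G_{j+1},\dots,G_N$ gives $Y_{n_N}=E_t\Phi_{j,N}(y_a)$. By Theorem \ref{Amplifier}, for large $N$ we have on $\DD$ that
$$
\|\Phi_{j,N}(y_a)-g\|\le\|\Phi_{j,N}(y_a)-\Phi(y_a)\|+\tfrac43\|y_a-h\|<4\epsilon.
$$
Since $\epsilon$ is arbitrary, \eqref{InClosure} shows that $f-f(0)\in\cF$, and hence $f\in\cF$.
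\end{proof}

The converse needs no assumption on the signs of the minors.

\begin{theorem}\label{NotUniversal}
Let $t\le s$. If $\rho_t<1$, or if the network is recurrent and $\rho_t=1$, then the network is not universal.
\end{theorem}
\begin{proof}
We first note that the matrices
\begin{equation}\label{Products}
(D_n\bW_n\cdots D_2\bW_2)^{(t)},\qquad n\ge2,\quad D_i\in\cD,
\end{equation}
form a bounded set. In the recurrent case, this follows from Lemma \ref{Gain}. If $\rho_t<1$, choose $k$ with $\Gamma_k<1$. By continuity, the corresponding maximum for $k$ consecutive matrices $\bW_n$ is less than one at all large depths, and boundedness follows by submultiplicativity.

Mollification approximates $\sigma$ uniformly by smooth functions with derivatives in $[L_-,L_+]$. Thus every element of $\cF$ is a uniform limit of smooth maps $F$ whose Jacobian matrices have the form $\bW_oD_n\bW_n\cdots D_1\bW_1$ with $D_i\in\cD$. Fix an interior point $\bx_0$ of $\DD$, and write $\tilde F(y):=F(\bx_0+(y,0))$ for $y\in\bR^t$. As the set \eqref{Products} is bounded, $|\det\tilde F'|\le C$ with a constant $C$ independent of $F$.

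Suppose that the network is universal with amplitude $r_0$. For each small $\delta>0$, there is a continuous $f$, bounded by $r_0$, with $\tilde f(y)=r_0y/\delta$ on $\BB_\delta$. Take $F$ as above within $r_0/2$ of $f$. For $z\in\BB_{r_0/2}$, the map
$$
y\mapsto\frac{\delta}{r_0}\big(z+\tilde f(y)-\tilde F(y)\big)
$$
sends $\BB_\delta$ into itself. By Brouwer's theorem it has a fixed point, at which $\tilde F(y)=z$. Hence $\tilde F(\BB_\delta)\supseteq\BB_{r_0/2}$, and comparing volumes gives $(r_0/2)^t\le C\delta^t$. This is false for small $\delta$.
\end{proof}

When $\rho_1<1$, the same product estimate shows that the Lipschitz constant of $\cN_n$ decays exponentially, uniformly over all prompts. This is a form of the echo state property \cite{Jaeger}. Thus, as a frustrated matrix is scaled up, the network passes at one value of the scale from forgetting its input under every prompt to being universal.

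\section{Universality of Recurrent Neural Networks}

In this section, we characterize the universal recurrent networks with one output. It remains to see that frustration is necessary.

\begin{lemma}\label{Balanced}
Suppose that $\sigma$ is nondecreasing, the network is recurrent, and $\bW$ is balanced at some order $k\le s$. Then the network with $\bW_1=\bW E_s$ and $\bW_o=e_1^\top$ is not universal.
\end{lemma}
\begin{proof}
The function $\sigma$ is a locally uniform limit of smooth functions with positive derivatives. Consider a network with such an activation function, and restrict it to a closed $k$-dimensional ball in $\DD$ parallel to the first $k$ axes. The Jacobian matrix of $\cN_n$ on this ball is $D_n\bW\cdots D_1\bW E_k$, with $D_i\in\cA$.

By balance, the vector $(\bW E_k)^{(k)}$ lies in the open orthant with signs $\epsilon_I$ or in its negative. The matrices $\bW^{(k)}$ and $D_i^{(k)}$ preserve the union of these two orthants. Hence no minor of order $k$ of the Jacobian matrix vanishes, and in particular its first row is nonzero. The output has no critical point in the ball, so it attains its maximum on the boundary. This property passes to uniform limits, and thus to all of $\cF$. It fails for any function, however small, whose only maximum on the ball is at the center.
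\end{proof}

We now state the main theorem.

\begin{theorem}\label{Classification}
Suppose that $\sigma$ is nondecreasing and satisfies (A1) and (A2), $\bW\in\bR^{l\times l}$ is generic, and $s\le l$. The following statements are equivalent.

(i) The recurrent network with matrix $\bW$ is universal for every $\bW_1\in\bR^{l\times s}$ of rank $s$ and every nonzero $\bW_o\in\bR^{1\times l}$.

(ii) The matrix $\bW$ is frustrated at the orders $1,\dots,s$, and $\rho_1>1$.
\end{theorem}
\begin{proof}
If (ii) holds, then $l\ge s+1$, because $\bW$ is balanced at order $l$. Theorem \ref{Universal} with $t=1$ gives (i). Conversely, (i) implies frustration by Lemma \ref{Balanced}, and $\rho_1>1$ by Theorem \ref{NotUniversal}.
\end{proof}

For normal matrices the two bounds in \eqref{JSRbounds} coincide, and Theorems \ref{Universal} and \ref{NotUniversal} become explicit.

\begin{corollary}
Suppose that $t\le s$, $s+t\le l$, and $\bW$ is generic, normal and frustrated at the orders $1,\dots,s+t-1$. Then the recurrent network is universal if and only if $L^t|\mu_1\cdots\mu_t|>1$. For $t=1$, this condition is $L\|\bW\|>1$.
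\end{corollary}

For these matrices, the quantity in the convergence condition of \cite{XuZhang} therefore marks the exact onset of universality. For example, let $\sigma=\tanh$ and let $\bW$ be $g>0$ times the plane rotation by $\pi/4$. Its off-diagonal entries have opposite signs, so it is frustrated at order one. This network of two neurons is universal for functions of one variable if and only if $g>1$.

We close by showing that the hypotheses are typical for random recurrent matrices.

\begin{corollary}
Fix $s$, $t$ and $g>0$, and let the entries of $\bW\in\bR^{l\times l}$ be independent centered Gaussian variables of variance $g^2/l$. If $Lg>1$, then with probability tending to one as $l\to\infty$, the recurrent network is universal for all $\bW_1$ and $\bW_o$ of full rank. If $Lg<1/2$, then with probability tending to one it is universal for none of them.
\end{corollary}
\begin{proof}
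The matrix $\bW$ is almost surely generic. If it is balanced at an order $k<l$, then all its principal minors of order $k$ have the same sign. Multiplying the rows by signs $\delta_i$ preserves the law of $\bW$ and multiplies $\bW_{II}$ by $\prod_{i\in I}\delta_i$. If two sign vectors $\delta,\delta'$ both give these minors a common sign, then $\prod_{i\in I}\delta_i\delta_i'$ does not depend on $I$, which forces $\delta'=\pm\delta$. Hence $\bW$ is balanced at order $k$ with probability at most $2^{1-l}$.

By the circular law \cite{Bai}, the empirical distribution of the eigenvalues of $\bW$ converges in probability to the uniform distribution on the disc of radius $g$. If $Lg>1$, then $L|\mu_t|>1$ with probability tending to one, and the first assertion follows from \eqref{JSRbounds} and Theorem \ref{Universal}.

By \cite{Geman}, $\|\bW\|\to2g$ in probability. If $Lg<1/2$, then $\rho_1<1$ with probability tending to one. The second assertion follows by applying Theorem \ref{NotUniversal} to the first row of $\bW_o$.
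\end{proof}

\end{document}
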